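# CRITICAL EXPONENTS FOR THE PARAMETERS AND RESIDUALS OF A SHRINKING PROJECTION METHOD OF PROXIMAL TYPE IN $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liou's shrinking projection method finds a common solution of a generalized equilibrium problem, a maximal monotone inclusion and two fixed point problems. We keep the method and the condition on its weights $\beta_n$, but allow the proximal parameters $r_n$ and the weights $1-\alpha_n$ to tend to zero. In $\ell_p^d$, with $1<p<\infty$ and $3\le d<\infty$, we find two explicit exponents $\Gamma^*(d,p)$ and $\Gamma(d,p)$. If a solution exists and $\sum\min\{r_n,1-\alpha_n\}^\sigma=\infty$ for some $\sigma>\Gamma^*$, the method converges to a solution. Under Liou's hypotheses, the norm residuals are $\sigma$-summable for every $\sigma>\Gamma$. Neither exponent can be lowered; the critical values themselves are left open. The first exponent varies with $p$ when $p<2$, and the second when $p>2$.

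*Key words and phrases*: shrinking projection method, relatively nonexpansive mapping, maximal monotone operator, generalized equilibrium problem, vanishing parameters, rate of convergence.

## 1. INTRODUCTION

Throughout, $E$ is a uniformly smooth and uniformly convex real Banach space with duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. The data of our problem are a maximal monotone operator $T:E\to2^{E^*}$, relatively nonexpansive mappings $S,\widetilde S:C\to C$, an inverse-strongly monotone mapping $A:C\to E^*$, and a bifunction $f:C\times C\to\mathbb R$ such that

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $EP$ be the set of $u\in C$ with $f(u,y)+\langle y-u,Au\rangle\ge0$ for all $y\in C$. We look for a point of
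$$\Omega=EP\cap F(S)\cap F(\widetilde S)\cap T^{-1}0.$$

The proximal methods of [12, 8] and the shrinking projection method of [13] obtain strong convergence by projecting the initial point onto outer approximations of the solution set. Liou [10] combined them as follows, starting from $x_0\in C_0=C$:
$$
\begin{cases}
0=v_n+\frac1{r_n}(J\widetilde x_n-Jx_n),\quad v_n\in T\widetilde x_n,\\
u_n\in C,\quad f(u_n,y)+\langle y-u_n,Au_n+\frac1{r_n}(Ju_n-J\widetilde x_n)\rangle\ge0\quad\forall y\in C,\\
z_n=J^{-1}(\alpha_nJu_n+(1-\alpha_n)JSu_n),\\
y_n=J^{-1}(\beta_nJu_n+(1-\beta_n)J\widetilde Sz_n),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\beta_n\phi(v,u_n)+(1-\beta_n)\phi(v,z_n)\le\phi(v,\widetilde x_n),\\
\hspace{7em}\langle v-\widetilde x_n,v_n\rangle\le0\},\\
D_{n+1}=\{v\in C:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=\Pi_{C_{n+1}\cap D_{n+1}}x_0.
\end{cases}\tag{1.1}
$$
Here $r_n>0$ and $\alpha_n,\beta_n\in[0,1]$.

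**Theorem 1.1** ([10, Theorem 3.1]). *Suppose that $\Omega\ne\emptyset$, that $S$ is uniformly continuous, and that $r_n$, $\alpha_n(1-\alpha_n)$ and $\beta_n(1-\beta_n)$ have positive lower limits. Then $x_n\to\Pi_\Omega x_0$.*

Related work has mainly enlarged the class of spaces and problems. Kimura and Takahashi [9] weakened the conditions on the space and the coefficients. Bregman versions appear in [5, 11]. Uba [14] treats countable systems, with $r_n$ bounded away from zero, and shows that the residuals tend to zero. The standard quantitative estimate is $\sum\phi(x_{n+1},x_n)<\infty$; see Bauschke, Chen and Wang [4]. For a different process, successive projections onto nested Euclidean sets, dimension-dependent bounds were obtained in [3].

We ask how fast the parameters of (1.1) may vanish, and how fast its residuals decay, when the norm is not Euclidean. We answer both questions in $\ell_p^d$, up to the critical cases. Define
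$$\gamma_2=1,\qquad\gamma_3=\tfrac43,\qquad\gamma_{d+2}=1+\tfrac12\gamma_d.$$
For $d\ge3$ and $1<p<\infty$ put $\vartheta=|1-2/p|$, $\varkappa=\min\{1,2/p\}$, and
$$G(b)=\min\Big\{\gamma_d,\ \gamma_{d-1}+\frac{1-\varkappa b}2\Big\},\qquad\Theta(d,p)=\max_{0\le b\le1}\frac{G(b)}{1-\vartheta b}.\tag{1.2}$$
Since $0<\gamma_d-\gamma_{d-1}\le\frac13$, we have $G(0)=\Theta(d,2)=\gamma_d$. Our exponents are
$$\Gamma^*(d,p)=\Theta(d,\min\{p,2\}),\qquad\Gamma(d,p)=\Theta(d,\max\{p,2\}).$$
For $d=3$ they take the following values.

| $p$ | $(1,\frac32]$ | $[\frac32,2]$ | $[2,\frac83]$ | $[\frac83,6]$ | $[6,\infty)$ |
|---|---|---|---|---|---|
| $\Gamma^*$ | $\frac p{2p-2}$ | $\frac{2p}{2p-1}$ | $\frac43$ | $\frac43$ | $\frac43$ |
| $\Gamma$ | $\frac43$ | $\frac43$ | $\frac8{8-p}$ | $\frac{3p-2}4$ | $\frac{2p}3$ |

Assume that $\Omega\neq\emptyset$ and $\liminf\beta_n(1-\beta_n)>0$. Theorem 3.1 gives convergence to $\Pi_\Omega x_0$ in $\ell_p^d$ when $\sum\min\{r_n,1-\alpha_n\}^\sigma=\infty$ for some $\sigma>\Gamma^*$. If $\limsup\alpha_n<1$, it also gives $\sigma$-summable norm residuals for $\sigma>\Gamma$. Theorem 3.2 shows that both exponents are optimal. The standard estimate yields only the strictly larger exponents $\max\{p',2\}$ and $\max\{p,2\}$, where $p'=p/(p-1)$.

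The dependence on $p$ comes from iterates near a coordinate hyperplane. There $\phi$ becomes Euclidean after a rescaling, which magnifies a residual but confines the iterates to a thin slab. Formula (1.2) balances these two effects.

## 2. PRELIMINARIES

A mapping $S:C\to C$ is *relatively nonexpansive* if $\phi(v,Sx)\le\phi(v,x)$ for $v\in F(S)$ and $x\in C$, and if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. The mappings $J$ and $J^{-1}$ are continuous, and $\phi(v,J^{-1}\cdot)$ is strictly convex. Moreover $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle.\tag{2.1}$$

We write $U\lesssim V$ for an inequality up to a constant independent of running indices and small scales, and $U\asymp V$ for two such inequalities. We write $U\lessapprox V$ if $U\lesssim\varepsilon^{-\eta}V$ for every $\eta>0$. The letter $c$ denotes small positive constants, $|\cdot|$ is the Euclidean norm, and $x^{(i)}$ is a coordinate. The quadratic variation of a sequence is the seminorm
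$$\operatorname{var}(s_n)=\sup_{n_1<n_2<\cdots}\Big(\sum_i|s_{n_{i+1}}-s_{n_i}|^2\Big)^{1/2}.$$

**Lemma 2.1** ([1, 8]). *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle v-z,Jz-Jx\rangle\ge0$ for all $v\in C$. If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** ([10, Sections 2 and 3]). *The bifunction $f(x,y)+\langle y-x,Ax\rangle$ satisfies (A1)–(A4). If $\Omega\ne\emptyset$, then (1.1) is well defined, $\Omega$ and $C_n$ are closed and convex, and $\Omega\subset C_n$.*

If $x_n=\Pi_{C_n}x_0$, then $C_n\subset D_{n+1}$ by Lemma 2.1. By induction, $x_n=\Pi_{C_n}x_0$ for all $n$.

**Lemma 2.3.** *In $\ell_p^d$, with $h=y-x$ and with terms where $h^{(i)}=0$ omitted,*
$$\phi(x,y)\asymp\phi(y,x)\asymp\sum_i\Big(\frac{|x^{(i)}|+|h^{(i)}|}{\|x\|+\|h\|}\Big)^{p-2}|h^{(i)}|^2.\tag{2.2}$$
*The right side may be replaced by its dual form, with $Jx$, $Jy-Jx$, $p'$ in place of $x,h,p$. Furthermore:*

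*(a) $\phi(x,z)\lesssim\phi(x,y)+\phi(y,z)$.*

*(b) If $Jz-Jx$ is a linear combination of $Jy-Jx$ and $Jy'-Jx$ with bounded coefficients, then $\phi(x,z)\lesssim\phi(x,y)+\phi(x,y')$.*

*(c) On bounded sets, $\|h\|^{\max\{p,2\}}\lesssim\phi(x,y)\lesssim\|h\|^{\min\{p,2\}}$, and $J,J^{-1}$ are Hölder continuous.*

*Proof.* At a unit vector $x$, the second derivative of $\frac12\|\cdot\|^2$ in the direction $h$ is
$$(p-1)\Sigma+(2-p)\langle h,Jx\rangle^2,\qquad\Sigma=\sum_i|x^{(i)}|^{p-2}|h^{(i)}|^2.$$
Cauchy–Schwarz gives $\langle h,Jx\rangle^2\le\Sigma$, so this derivative is $\asymp\Sigma$. For $\|h\|\le\|x\|/2$, (2.2) follows from Taylor's integral formula, the singularities being integrable since $p>1$. Otherwise all three quantities are $\asymp\|h\|^2$, by homogeneity and compactness. The dual form holds because $\phi(x,y)$ equals the corresponding functional of $\ell_{p'}^d$ at $(Jy,Jx)$.

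By (2.1), $\phi(x,z)+\phi(2y-x,z)=\phi(x,y)+\phi(2y-x,y)+2\phi(y,z)$. With (2.2) this gives (a). The function $g\mapsto\phi(x,J^{-1}(Jx+g))$ is convex, and it changes by a bounded factor when $g$ is multiplied by a fixed nonzero number. This gives (b). Part (c) follows directly from the two forms of (2.2). ∎

**Lemma 2.4.** *Let $C$ be a closed ball about $0$ in $\ell_p^d$. Let $X,Z\subset C$ be compact, with $Z$ convex and nonempty. Let $U:X\to C$ be continuous, equal to the identity on $X\cap Z$, and such that*
$$\phi(v,Ux)<\phi(v,x)\quad\text{for all }v\in Z\tag{2.3}$$
*whenever $x\in X\setminus Z$. Then $U$ extends to a uniformly continuous relatively nonexpansive self-mapping of $C$ with fixed point set $Z$.*

*Proof.* Extend $U$ by the identity on $Z$, and then to a continuous self-mapping of $C$ by Tietze's theorem. The set $O\subset C\setminus Z$ on which (2.3) holds is relatively open. Choose a continuous $\chi:C\setminus Z\to[0,1]$ equal to $1$ on $X\setminus Z$ and to $0$ off $O$. Take the mapping that is the identity on $Z$ and is
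$$J^{-1}\big(\chi(x)JUx+(1-\chi(x))J\Pi_Zx\big)$$
elsewhere. It is a continuous self-mapping of the compact set $C$. It satisfies (2.3) off $Z$, by Lemma 2.1, (2.1) and convexity. ∎

## 3. MAIN RESULTS

We begin with a counting problem. Let $Q=[-1,1]^q$, a single point if $q=0$. An *$\varepsilon$-stack in dimension $q$* is a finite sequence of affine functions $\ell_n$ with points $\xi_n\in Q$ such that
$$\ell_n(\xi_n)\ge\ell_m(\xi_n)+\varepsilon\qquad(m<n).$$
Its *slopes* are $s_n=\nabla\ell_n$. We call it *bounded* if $|\ell_n|\lesssim1$ on $Q$. Subsequences of stacks are stacks.

**Lemma 3.1.** *Let a bounded $\varepsilon$-stack of length $N$ satisfy $|s_n^{(1)}|\le\delta$, where $\varepsilon\lesssim\delta\lesssim1$. Then there is a bounded $(\varepsilon/2)$-stack in dimension $q-1$, of length $\gtrsim N\sqrt{\varepsilon/\delta}$, whose slopes form a subsequence of $(s_n^{(2)},\dots,s_n^{(q)})$. In particular, bounded $\varepsilon$-stacks have length $\lesssim\varepsilon^{-1-q/2}$.*

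*Proof.* The numbers $\tau_n=\xi_n^{(1)}+s_n^{(1)}/\delta$ lie in $[-2,2]$. Some $\tau\in[-2,2]$ is therefore within $\sqrt{\varepsilon/\delta}$ of $\gtrsim N\sqrt{\varepsilon/\delta}$ of them. For these indices take the partial Moreau envelopes
$$\hat\ell_n(\xi')=\min_{t\in\mathbb R}\Big[\ell_n(t,\xi')+\frac\delta2(t-\tau)^2\Big]=\ell_n(\tau,\xi')-\frac{(s_n^{(1)})^2}{2\delta}.$$
The value of the bracket at $t=\xi_n^{(1)}$ exceeds the minimum by $\delta(\tau_n-\tau)^2/2\le\varepsilon/2$. Using the same $t$ for $\hat\ell_m$ gives $\hat\ell_n(\xi_n')\ge\hat\ell_m(\xi_n')+\varepsilon/2$ for $m<n$. The last assertion follows by induction from the case $q=0$. ∎

The next proof packs caps and their polars, an idea familiar from polytope approximation; see [2].

**Lemma 3.2.** *A bounded $\varepsilon$-stack in dimension $q$ with $\operatorname{var}(s_n)\lesssim1$ has length $\lessapprox\varepsilon^{-\gamma_{q+2}}$.*

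*Proof.* Let $M_q(\varepsilon)$ be the largest length when $|\ell_n|\le1$ on $Q$ and $\operatorname{var}(s_n)\le1$. By scaling it suffices to bound $M_q$. The case $q=0$ is clear. Put $j=1$ if $q=1$, and $j=2$ if $q\ge2$. Fix such a stack and $1\le L\le1/\varepsilon$, and let $h=L\varepsilon$.

**Step 1. Caps.** Put $\bar\ell_n=\max_{m\le n}\ell_m$ and $K_n=\{\xi\in Q:\bar\ell_n(\xi)\le\ell_n(\xi)+h\}$. The function $\bar\ell_n-\ell_n$ is convex and $1$-Lipschitz, and it vanishes at $\xi_n$. Hence, for $\xi\in Q$ and $t\ge1$,
$$(\bar\ell_n-\ell_n)(\xi)\le th\quad\Longrightarrow\quad\xi\in\xi_n+t(K_n-\xi_n).\tag{3.1}$$
John's theorem [7] gives centered ellipsoids $B_n$ with $c_n+B_n\subset K_n\subset c_n+qB_n$. Their semi-axes lie between $c\varepsilon$ and $\sqrt q$. Divide the indices into $O(\log^q(1/\varepsilon))$ classes, in each of which the $i$-th largest semi-axis lies in a fixed dyadic interval $[\omega_i,2\omega_i)$. Fix a class $I$.

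For $m<n$ in $I$, write $m\to n$ if $\ell_n(c_n)<\ell_m(c_n)+h$. In that case the affine function $\ell_n+h-\ell_m$ is nonnegative on $K_n$ and less than $2h$ at $c_n$. So $|\langle s_n-s_m,\cdot\rangle|\le2h$ on $B_n$, and $\bar\ell_m-\ell_m\le2(q+1)h$ on $K_n$.

By (3.1), $K_n\subset c_m+\Lambda B_m$ for a constant $\Lambda=\Lambda(q)$, and so $B_n\subset\Lambda B_m$. The two ellipsoids have comparable volumes, so $B_m$ also lies in a bounded multiple of $B_n$. Since $|\ell_n(c_n)-\ell_m(c_n)|\le h$, we obtain
$$m\to n\quad\Longrightarrow\quad K_n\subset c_m+\Lambda B_m\ \text{ and }\ |\ell_n-\ell_m|\lesssim h\text{ on }c_m+\Lambda B_m.\tag{3.2}$$

Let $\tau=\varepsilon/(4\Lambda\omega_j)$. Cut $I$ into consecutive blocks, opening a new block when the slope is farther than $\tau/2$ from the first slope of the current block. There are at most $1+4/\tau^2\lesssim\omega_j^2/\varepsilon^2$ blocks. Let $I_1$ consist of the $m$ such that $m\to n$ for some $n$ in a later block, and let $I_0=I\setminus I_1$.

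**Step 2. We show that $|I_0|\lesssim L^{(j+1)/2}M_q(h)$.** Fix $m\in I_0$ and consider the indices $n$ with $m\to n$. They all lie in the block of $m$. If $j=1$, replace $\xi_n$ by $c_m$. If $j=2$, replace it by its orthogonal projection on the longest axis of $c_m+\Lambda B_m$.

Each point moves by at most $2\Lambda\omega_j$, and the slopes differ by at most $\tau$. The functions $\ell_n-\ell_m$ thus form an $(\varepsilon/2)$-stack on a point or a segment, with values $\lesssim h$ by (3.2). By Lemma 3.1 there are $\lesssim L^{(j+1)/2}$ of them.

Now repeatedly select the least remaining $m\in I_0$, and delete it together with all $n$ such that $m\to n$. The selected functions, with the points $c_m$, form an $h$-stack. This proves the claim.

**Step 3. We show that $|I_1|\lesssim L\omega_1\omega_j/\varepsilon^2$.** Let
$$P_m=\{x\in\mathbb R^q:|x|\le\tau,\ |\langle x,\xi-\xi_m\rangle|\le\varepsilon/2\ \ \forall\xi\in K_m\}.$$
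This set contains an ellipsoid with semi-axes $\min\{\tau,\varepsilon/(8q\omega_i)\}$. Its volume is therefore $\gtrsim\tau^q\omega_j/\omega_1$. Within one block, all the sets $s_m+P_m$ lie in a ball of radius $2\tau$. It suffices to show that a point $s$ belongs to $O(L)$ of those with $m\in I_1$.

For such $m$ put $e_m=\ell_m(\xi_m)-\langle s,\xi_m\rangle$. By (3.1), for $\xi\in Q$,
$$|\langle s-s_m,\xi-\xi_m\rangle|\le\frac\varepsilon2\max\Big\{1,\frac{(\bar\ell_m-\ell_m)(\xi)}h\Big\}.\tag{3.3}$$
It follows that $\bar\ell_m(\xi)-\langle s,\xi\rangle\ge e_m-\varepsilon/2$ on $Q$.

Let $m<m'$ be two such indices. Taking $\xi=\xi_{m'}$ gives $e_{m'}\ge e_m+\varepsilon/2$. Next choose $n$ in a later block with $m\to n$. Then $\bar\ell_n(c_n)\le\ell_m(c_n)+2h$, and (3.3) gives
$$e_{m'}-\varepsilon/2\le\bar\ell_n(c_n)-\langle s,c_n\rangle\le e_m+2h+\varepsilon.$$
So there are at most $4L+4$ such indices.

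**Step 4. Slicing.** On $K_n'=\xi_n+(K_n-\xi_n)/(4L)$ we have $\ell_n-\ell_m\ge\frac34\varepsilon-\frac14\varepsilon$ for all $m<n$. By the Cauchy–Binet formula, the projection of $K_n'$ on some $j$ coordinates has measure $\gtrsim\omega_1\cdots\omega_j/L^j$. Averaging over the slices of $Q$ obtained by fixing $j$ coordinates, we get
$$|I_1|\,\omega_1\cdots\omega_j\lesssim L^jM_{q-j}(\varepsilon/2).$$
Together with Step 3, this yields
$$|I_1|^3\lesssim L^3\varepsilon^{-4}\quad(q=1),\qquad|I_1|^2\lesssim L^3\varepsilon^{-2}M_{q-2}(\varepsilon/2)\quad(q\ge2).$$

Let $H_q=\limsup_{\varepsilon\to0}\log M_q(\varepsilon)/\log(1/\varepsilon)$, which is finite by Lemma 3.1. Take $L=\varepsilon^{-\eta}$ with $0<\eta<1$. Step 2 and induction on $q$ give
$$H_q\le\max\Big\{(1-\eta)H_q+\eta\frac{j+1}2,\ \gamma_{q+2}+\frac32\eta\Big\}.$$
As $\gamma_{q+2}\ge(j+1)/2$, this is impossible for small $\eta$ if $H_q>\gamma_{q+2}$. ∎

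We now pass from stacks to sequences of projections. Part (b) below is the estimate for a slab.

**Lemma 3.3.** *Let $X_n,Y_n\in\mathbb R^d$ and $t_n\in\mathbb R$ for $1\le n\le N$, where $d\ge3$. Suppose that $|Y_n|\lesssim1/\varepsilon$, that $\operatorname{dist}(X_n,\operatorname{conv}\{X_m:m>n\})\gtrsim\varepsilon$, and that for $m>n$*
$$0\le\langle X_m-X_n,Y_n\rangle\le t_m-t_n\le\langle X_m-X_n,Y_m\rangle,\tag{3.4}$$
$$|X_m-X_n|^2\lesssim t_m-t_n\lesssim1.\tag{3.5}$$

*(a) If $t_N-t_1\lesssim D^2$, where $\varepsilon\lesssim D\lesssim1$, then $N\lessapprox(D/\varepsilon)^{\gamma_d}$.*

*(b) If $|X_n^{(1)}|\le w$ and $w(1+|Y_n^{(1)}|)\lesssim W$ for all $n$, where $w>0$ and $\varepsilon\lesssim W\lesssim1$, then $N\lessapprox\sqrt{W/\varepsilon}\,\varepsilon^{-\gamma_{d-1}}$.*

*Proof.* **Step 1. A reduction.** Suppose only that (3.4) and the distance condition hold, that $X_n,Y_n,t_n$ are bounded, and that $|Y_n^{(d)}|\ge1$.

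Choose unit vectors $\nu_n$ with $\langle X_m-X_n,\nu_n\rangle\gtrsim\varepsilon$ for $m>n$. Write $\nu_n=\mu_nY_n+b_n$ with $b_n^{(d)}=0$. Then $|\mu_n|\le1$ and $|b_n|\lesssim1$, so
$$t_m-t_n+\langle X_m-X_n,b_n\rangle\gtrsim\varepsilon\qquad(m>n).$$
This inequality survives if we replace $b_n^{(d-1)}$ by $0$ when $|b_n^{(d-1)}|\le c\varepsilon$. As $t_m\ge t_n$, it also survives multiplication of $b_n$ by a factor in $[c,1]$. We may therefore assume that $b_n\in[-1,1]^d$ and that $b_n^{(d-1)}$ is $0$ or a signed power of $2$.

This coordinate now takes $O(\log(2+1/\varepsilon))$ values. For each value $\varrho$, the corresponding functions
$$\xi\mapsto-t_n-\varrho X_n^{(d-1)}-\sum_{i\le d-2}X_n^{(i)}\xi^{(i)},$$
taken in reverse order, form a bounded $c\varepsilon$-stack in dimension $d-2$.

**Step 2. Proof of (a).** By (3.4) and (3.5), $|Y_m|\gtrsim\varepsilon$ for $m>1$. At a logarithmic cost, we may assume that the largest coordinate of $Y_n$ in modulus is always the last one, and that this modulus lies in $[a,2a)$. The $X_n$ have diameter $\lesssim D$, so by (3.4) the range of $t_n$ is $\lesssim aD$.

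After translating $X_n$ and $t_n$, apply Step 1 to $X_n/D$, $Y_n/a$ and $t_n/(aD)$. The slopes have bounded variation by (3.5), and Lemma 3.2 gives (a).

**Step 3. Proof of (b).** Put $\hat a_n=\max_{i\ge2}|Y_n^{(i)}|$. On a subsequence with $\hat a_n\lesssim a$, the range $\Delta$ of $t_n$ satisfies $\Delta\lesssim W+a\sqrt\Delta$. Hence $\Delta\lesssim W+a^2$. By (a), the number of indices with $\hat a_n\le\sqrt W$ is
$$\lessapprox(\sqrt W/\varepsilon)^{\gamma_d}\lesssim\sqrt W\,\varepsilon^{-\gamma_{d-1}-1/2}.$$

For the other indices we may assume, at a logarithmic cost, that $\hat a_n=|Y_n^{(d)}|\in[a,2a)$ with $a\gtrsim\sqrt W$. Put $D=\min\{1,a\}$, so that $\Delta\lesssim D^2$. Multiply $X_n^{(1)}$ by $W/(wD)\gtrsim1$ and divide $Y_n^{(1)}$ by the same number. This preserves (3.4) and the distance condition, and now $|Y_n|\lesssim a$.

Normalize as in Step 2. We obtain bounded $(c\varepsilon/D)$-stacks whose first slope coordinate is $\lesssim W/D^2\lesssim1$ and whose other slope coordinates have bounded variation. By Lemmas 3.1 and 3.2, their lengths are
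$$\lessapprox\sqrt{W/(\varepsilon D)}\,(D/\varepsilon)^{\gamma_{d-1}}\le\sqrt{W/\varepsilon}\,\varepsilon^{-\gamma_{d-1}}.\qquad∎$$

For the algorithm (1.1), put $\lambda_n=\min\{r_n,1-\alpha_n\}$ and define the dual and norm residuals
$$\rho_n=\|v_n\|+\frac{\|Ju_n-J\widetilde x_n\|}{r_n}+\|Ju_n-JSu_n\|+\|Jz_n-J\widetilde Sz_n\|,$$
$$\pi_n=\|x_n-\widetilde x_n\|+\|\widetilde x_n-u_n\|+\|u_n-Su_n\|+\|z_n-\widetilde Sz_n\|.$$

**Theorem 3.1.** *Suppose that $\Omega\ne\emptyset$ and $\liminf\beta_n(1-\beta_n)>0$.*

*(i) If $\limsup\lambda_n>0$, then $x_n\to\Pi_\Omega x_0$.*

*Suppose in addition that $E=\ell_p^d$, with $1<p<\infty$ and $3\le d<\infty$.*

*(ii) For every $\sigma>\Gamma^*(d,p)$ we have $\sum(\lambda_n\rho_n)^\sigma<\infty$. If $\sum\lambda_n^\sigma=\infty$ for one such $\sigma$, then $x_n\to\Pi_\Omega x_0$.*

*(iii) If $\limsup\alpha_n<1$, then $\sum\pi_n^\sigma<\infty$ for every $\sigma>\Gamma(d,p)$.*

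Part (i) contains Theorem 1.1. It rests on a known subsequence argument (compare [9]), and the substance of the theorem lies in (ii) and (iii).

*Proof.* **Step 1. The iterates converge.** Put $t_n=\phi(x_n,x_0)$ and $a_n=2(Jx_n-Jx_0)$. For $m>n$, Lemma 2.1 and (2.1) give
$$\langle x_m-x_n,a_n\rangle\ge0,\qquad\phi(x_m,x_n)+\langle x_m-x_n,a_n\rangle=t_m-t_n\le\langle x_m-x_n,a_m\rangle.\tag{3.6}$$
Also $t_n\le\phi(\Pi_\Omega x_0,x_0)$. So $\{x_n\}$ is bounded, and it is Cauchy by Lemma 2.1. Let $\hat x$ be its limit.

Let $\mathcal Y_n=\{\widetilde x_n,u_n,z_n,y_n\}$ and $v\in C_{n+1}$. The inequality $\langle v-\widetilde x_n,v_n\rangle\le0$ and (2.1) give $\phi(v,\widetilde x_n)\le\phi(v,x_n)$. Hence, for large $n$,
$$\phi(v,y)\lesssim\phi(v,x_n)\qquad(v\in C_{n+1},\ y\in\mathcal Y_n).\tag{3.7}$$
Taking $v=x_{n+1}$ shows that all four auxiliary sequences tend to $\hat x$. Moreover,
$$\begin{aligned}(1-\alpha_n)(JSu_n-Ju_n)&=Jz_n-Ju_n,\\(1-\beta_n)(J\widetilde Sz_n-Jz_n)&=Jy_n-\beta_nJu_n-(1-\beta_n)Jz_n.\end{aligned}\tag{3.8}$$
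Therefore, for large $n$,
$$\lambda_n\rho_n\lesssim\max_{y\in\mathcal Y_n}\|Jy-Jx_n\|\to0.\tag{3.9}$$

**Step 2. If $\liminf\rho_n=0$, then $\hat x=\Pi_\Omega x_0$.** Pass to a subsequence with $\rho_n\to0$. The graph of $T$ is closed, so $0\in T\hat x$. Since $Su_n\to\hat x$ and $\widetilde Sz_n\to\hat x$, we have $\hat x\in F(S)\cap F(\widetilde S)$.

Let $\hat f(x,y)=f(x,y)+\langle y-x,Ax\rangle$. By (A2), $\hat f(y,u_n)\le\|y-u_n\|\rho_n$. So $\hat f(y,\hat x)\le0$ for all $y\in C$, by (A4). For $y^t=ty+(1-t)\hat x$ it follows that $0=\hat f(y^t,y^t)\le t\hat f(y^t,y)$, and (A3) gives $\hat f(\hat x,y)\ge0$. Thus $\hat x\in\Omega$.

As $\phi(\hat x,x_0)\le\phi(\Pi_\Omega x_0,x_0)$, the claim follows. With (3.9), this proves (i).

**Step 3. Localization in $\ell_p^d$.** Put $\varepsilon_n=\min_{v\in C_{n+1}}\phi(v,x_n)^{1/2}$, which tends to $0$. By (3.7) and Lemma 2.3(a), for large $n$,
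$$\phi(x_n,y)\lesssim\varepsilon_n^2\tag{3.10}$$
for $y\in\mathcal Y_n$. If $\limsup\alpha_n<1$, then (3.8) and Lemma 2.3(b) give (3.10) for $y=Su_n$ and $y=\widetilde Sz_n$ as well. Indices with $\varepsilon_n=0$ may thus be ignored.

Fix a small dyadic $\varepsilon$ and consider the indices with $\varepsilon\le\varepsilon_n<2\varepsilon$. At most one of them has $\|x_n\|<\varepsilon/2$. For that index, (3.10) implies $\|y-x_n\|+\|Jy-Jx_n\|\lesssim\varepsilon$.

Sort the other indices by the dyadic $R$ with $R\le\|x_n\|<2R$. Put $\delta_0=R(c_0\varepsilon/R)^{2/p}$, with a small constant $c_0$. Divide the line into $[-\delta_0,\delta_0]$ and the intervals $\pm(2^{k-1}\delta_0,2^k\delta_0]$, $k\ge1$. Sort the indices further by the product $\mathcal B$ of such intervals that contains $x_n$. There are $O(\log^{d+1}(1/\varepsilon))$ classes.

Fix a class, and let $\delta_i$ be the largest modulus in the $i$-th interval. Put
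$$\kappa_i=(\delta_i/R)^{p/2-1},\qquad w_i=\kappa_i\delta_i,\qquad X_n^{(i)}=\kappa_ix_n^{(i)},\qquad Y_n^{(i)}=a_n^{(i)}/\kappa_i.$$
Then $c_0\varepsilon\le w_i\lesssim R\lesssim1$ and $\kappa_i=(w_i/R)^{1-2/p}$. We may assume that $w=w_1$ is the least of the $w_i$. Write $w\asymp\varepsilon^b$ with $b\in[0,1]$.

The norm is $\asymp R$ on $\mathcal B$. For $x,v\in\mathcal B$, compare (2.2) with $\sum\kappa_i^2(v^{(i)}-x^{(i)})^2$. The terms from noncentral intervals are comparable. The terms from central intervals are $O(c_0^2\varepsilon^2)$ in both sums. For small $c_0$, the two sums are therefore comparable whenever $\phi(v,x)\ge\varepsilon^2$.

The convex hull of the iterates following $x_n$ in the class lies in $\mathcal B\cap C_{n+1}$. Together with (3.6), this shows that $X_n,Y_n,t_n$ satisfy the hypotheses of Lemma 3.3. Also $w(1+|Y_n^{(1)}|)\lesssim w+\delta_1\lesssim w^\varkappa$. The two parts of that lemma bound the size $N$ of the class:
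$$N\lessapprox\varepsilon^{-G(b)}.\tag{3.11}$$

**Step 4. Summation.** Let $n$ belong to the class and let $y$ satisfy (3.10). Then $\|y\|\lesssim R$.

Suppose that $p\ge2$. Then (2.2) gives $|y^{(i)}-x_n^{(i)}|\lesssim\varepsilon/\kappa_i$. For a noncentral interval this uses $|x_n^{(i)}|\asymp\delta_i$. For a central one it follows from $|y^{(i)}-x_n^{(i)}|^p\lesssim\varepsilon^2R^{p-2}$. The dual form of (2.2) gives $\|Jy-Jx_n\|\lesssim\varepsilon$.

For $p\le2$ the same argument applies with the two forms interchanged and $1/\kappa_i$ in place of $\kappa_i$, because $|(Jx)^{(i)}|=\|x\|^{2-p}|x^{(i)}|^{p-1}$. Thus
$$\begin{aligned}\|y-x_n\|&\lesssim\varepsilon^{1-\vartheta b},&\|Jy-Jx_n\|&\lesssim\varepsilon&&(p\ge2),\\ \|y-x_n\|&\lesssim\varepsilon,&\|Jy-Jx_n\|&\lesssim\varepsilon^{1-\vartheta b}&&(p\le2).\end{aligned}$$
By (3.11), $N\varepsilon^\sigma\lessapprox\varepsilon^{\sigma-\gamma_d}$. For $\sigma>\Theta=\Theta(d,p)$ we also have
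$$N\varepsilon^{\sigma(1-\vartheta b)}\lessapprox\varepsilon^{(\sigma-\Theta)(1-\vartheta)}.$$
Sum over the classes and over dyadic $\varepsilon$. This proves (iii) and, by (3.9), the first assertion of (ii). If $\sum\lambda_n^\sigma=\infty$, then $\liminf\rho_n=0$ and Step 2 applies. ∎

To prove optimality we need long sequences that fit in a prescribed slab.

**Lemma 3.4.** *Let $d\ge3$ and $0\le\mu\le\gamma_d-\gamma_{d-1}$. For small $\varepsilon$ there are $\gtrsim\varepsilon^{-\gamma_{d-1}-\mu}$ points $P_n\in\mathbb R^{d-1}$ and vectors $\nu_n\in[-2,-1]\times[-1,1]^{d-3}\times\{1\}$ such that*
$$\langle P_m-P_n,\nu_n\rangle\ge\varepsilon\ \ (m>n),\qquad|P_n|+\operatorname{var}(P_n)\lesssim\log\frac1\varepsilon,\qquad0\le P_n^{(1)}\lesssim\varepsilon^{1-2\mu}.$$

*Proof.* We use Morton's ordering of a square grid. For $k$ a power of $2$, write an integer $n\ge0$ as
$$n=k^2l+\sum_{0\le r<\log_2k}(i_r+2j_r)4^r,\qquad i_r,j_r\in\{0,1\},$$
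and put $i=\sum i_r2^r$, $j=\sum j_r2^r$. If $n'<n$ and $l'=l$, then $i>i'$ or $j>j'$. For $n<N$, each digit of order $r$ changes at most $N/4^r$ times. Hence
$$\operatorname{var}\big((i,j):n<N\big)\lesssim\sqrt N\log(2k).\tag{3.12}$$

In dimension $1$, take $k\asymp\varepsilon^{-1/3}$ and, for $n<k^4$,
$$\ell_n(\xi)=\varepsilon\big[2kl+i+j+k^2\xi^2-(k\xi-i+j)^2\big],\qquad\xi_n=(i-j)/k.$$
For $n'<n$,
$$\frac{(\ell_n-\ell_{n'})(\xi_n)}\varepsilon\ge2k(l-l')+2\max\{i-i',j-j'\}\ge2,$$
because the square of an integer is at least its modulus. By (3.12), the coefficient vectors have variation $\lesssim\varepsilon k^3\log(2k)\lesssim\log(1/\varepsilon)$.

Now let $q$ be odd and $\gamma=\gamma_{q+2}$. Suppose that $(\ell_l,\xi_l)_{l<N}$ is an $\varepsilon$-stack in dimension $q$ with $N\asymp\varepsilon^{-\gamma}$ and coefficient variation $\lesssim\log(1/\varepsilon)$. Take $k\asymp\varepsilon^{-(2-\gamma)/4}$. For $n<k^2N$, use the functions and points
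$$(\xi,\xi')\mapsto\ell_l(\xi)+\varepsilon\big[k^2|\xi'|^2-|k\xi'-(i,j)|^2\big],\qquad(\xi_l,i/k,j/k).$$
They form an $\varepsilon$-stack in dimension $q+2$. The added variation is $\lesssim\varepsilon k^2\sqrt N\log(2k)\lesssim\log(1/\varepsilon)$. Keeping only $j=0$ gives a stack in dimension $q+1$ of length $kN$. For odd $q$ the recursion gives
$$\gamma_{q+3}-\gamma_{q+2}=\gamma_{q+4}-\gamma_{q+3}=(2-\gamma)/4.$$

We have thus obtained a stack in dimension $d-2$ of length $\asymp\varepsilon^{-\gamma_d}$. After a permutation of coordinates, it satisfies $s_n^{(1)}=2\varepsilon k^2\xi_n^{(1)}$ with $k\asymp\varepsilon^{-(\gamma_d-\gamma_{d-1})}$.

Put $\varrho=\varepsilon^{\gamma_d-\gamma_{d-1}-\mu}$. Some interval $[\tau-2\varrho,\tau-\varrho]$ contains a proportion $\gtrsim\varrho$ of the $\xi_n^{(1)}$. Keep those indices and substitute $\tau+\varrho\xi^{(1)}$ for the first variable. The new first slopes lie in an interval of length $2\varepsilon k^2\varrho^2\asymp\varepsilon^{1-2\mu}$. Finally reverse the order, take $\nu_n=(\xi_n,1)$, and let the $P_n$ be a common translate of the vectors $-(\nabla\ell_n,\ell_n(0))$. ∎

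**Theorem 3.2.** *Let $E=\ell_p^d$, with $1<p<\infty$ and $3\le d<\infty$. There are instances of (1.1) with $\Omega\ne\emptyset$, $f=0$, $A=0$, $r_n=1$, $\beta_n=\frac12$ and uniformly continuous $S,\widetilde S$, as follows.*

*(a) For each $0<\sigma<\Gamma(d,p)$, there is an instance with $\alpha_n=\frac12$ and $\|u_n-Su_n\|\gtrsim(n+1)^{-1/\sigma}$.*

*(b) For each $0<\sigma<\Gamma^*(d,p)$, there is an instance with $\lambda_n\gtrsim(n+1)^{-1/\sigma}$ in which $\{x_n\}$ converges to a point outside $\Omega$.*

*Proof.* For (a) with $p\le2$, and for (b) with $p\ge2$, put $b=0$. Otherwise choose $b\in(0,1]$ with $\sigma<G(b)/(1-\vartheta b)$. Write $G=G(b)$ and fix $\eta>0$ with
$$(1-\vartheta b)/G+2\eta\le1/\sigma.\tag{3.13}$$

**Step 1. The first $d-1$ coordinates.** For each large $k$, apply Lemma 3.4 with $\mu=G-\gamma_{d-1}$ and gap $c2^{-k/G}$. Keep $2^k$ points, multiply them by $2^{-\eta k}$, and index them by $2^k\le n<2^{k+1}$. Call this stage $k$. Put
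$$\epsilon_k=c2^{-k(1/G+\eta)},\qquad w_k=\epsilon_k^b,\qquad\delta_k=w_k^{2/p},\qquad W_k=\max\{w_k,\delta_k\}.$$
The gap in stage $k$ is $\epsilon_k$. Since $1-2\mu\ge\varkappa b$, we have $0\le P_n^{(1)}\lesssim W_k$.

Choose $0<\eta'<\min\{\eta,1\}$, so small that $W_k\lesssim2^{-\eta'k}$ if $b>0$. For a large constant $B$ define
$$\zeta_n'=\Big(\delta_k+\frac{\delta_k}{W_k}P_n^{(1)},\ 1+P_n^{(2)},\dots,1+P_n^{(d-1)}\Big)-(0,\dots,0,B2^{-\eta'k}),$$
$$\hat\nu_n=\Big(\frac{W_k}{\delta_k}\nu_n^{(1)},\nu_n^{(2)},\dots,\nu_n^{(d-1)},0\Big)\in\mathbb R^d.$$
Whatever last coordinates we append to obtain $\zeta_n\in\mathbb R^d$, we have
$$\langle\zeta_m-\zeta_n,\hat\nu_n\rangle\ge\epsilon_k\qquad(m>n,\ n\text{ in stage }k).\tag{3.14}$$
Within a stage this is Lemma 3.4. Between stages, the shifts contribute at least $B(1-2^{-\eta'})2^{-\eta'k}$, and all other terms are $O(2^{-\eta'k})$.

Let $\psi_n$ be the squared variation of the sequence $\big(\zeta_m',(\zeta_m^{(1)})^{p/2}\big)_{m\ge n}$. Stage $k$ of this sequence has variation $O(2^{-\eta'k})$ and lies within $O(2^{-\eta'k})$ of the limit. So $\psi_n\lesssim n^{-2\eta'}$. For $m>n$, the difference $\psi_n-\psi_m$ is at least the squared distance between the $n$-th and $m$-th terms.

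**Step 2. The last coordinate.** Let $e=(0,1,\dots,1)$ if $b>0$, and $e=(1,\dots,1)$ if $b=0$. Define $x_0$ by
$$2(Je-Jx_0)=a:=(1,0,\dots,0,1).$$
Put $V_n=K\psi_n+n^{-\iota}$, with $K$ large and $\iota\in(0,1)$ to be fixed in Step 5. By the implicit function theorem, for large $n$ we can choose the last coordinate so that
$$\phi(\zeta_n,x_0)=\phi(e,x_0)-V_n,\qquad\zeta_n\to e.$$
This coordinate is a Lipschitz function of $(\zeta_n',V_n)$. Hence (2.2) gives $\phi(\zeta_m,\zeta_n)\lesssim\psi_n-\psi_m+(V_n-V_m)^2$ for $m>n$.

Put $a_n=2(J\zeta_n-Jx_0)$, so that $a_n\to a$. For large $K$ and $n$, (2.1) yields
$$\langle\zeta_m-\zeta_n,a_n\rangle\ge\tfrac12(V_n-V_m)>0\quad(m>n),\qquad\langle e-\zeta_n,a_n\rangle\ge\tfrac12n^{-\iota}.\tag{3.15}$$

**Step 3. The dual displacements.** For $n$ in stage $k$ and a small constant $c_1$, put
$$g_n=\begin{cases}c_1\epsilon_k2^{-\eta k}(2^{-\eta k}\hat\nu_n+a_n),&b=0,\\c_1\epsilon_k\hat\nu_n,&b>0,\ p<2,\\c_1\epsilon_k(\hat\nu_n+\mu_na_n),&b>0,\ p>2.\end{cases}$$
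In the last case $\mu_n$ is chosen so that $g_n^{(1)}=c_1\epsilon_kw_k/\delta_k$. It is positive and bounded, since $\hat\nu_n^{(1)}\in[-2,-1]$ and $a_n^{(1)}\to1$.

If $b>0$, then $|g_n^{(1)}|\asymp c_1\epsilon_kw_k/\delta_k\lesssim\delta_k^{p-1}\asymp(J\zeta_n)^{(1)}$, and the other coordinates of $g_n$ are $O(c_1\epsilon_k)$. The dual form of (2.2), together with (3.14) and (3.15), gives
$$\phi(\zeta_n,J^{-1}(J\zeta_n+g_n))\lesssim c_1^2\epsilon_k^2,\qquad\langle\zeta_m-\zeta_n,g_n\rangle\ge c_1\epsilon_k^2\quad(m>n).$$
If $b=0$, both estimates hold with an extra factor $2^{-2\eta k}$ on the right. Write $\zeta_n(t)=J^{-1}(J\zeta_n+tg_n)$. For small $c_1$, (2.1) and convexity imply
$$\phi(v,\zeta_n(t))<\phi(v,\zeta_n)\qquad\big(0<t\le1,\ v\in\{e\}\cup\{\zeta_m:m>n\}\big).\tag{3.16}$$

For $t\in[\frac12,1]$ the displacements have the following sizes.

- If $b=0$, then $\|\zeta_n(t)-\zeta_n\|\asymp\|g_n\|\asymp\epsilon_k2^{-\eta k}$, and $g_n/\|g_n\|\to a/\|a\|$.
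- If $b>0$ and $p<2$, then $\|g_n\|\asymp\epsilon_k^{1-\vartheta b}$, and $g_n/\|g_n\|\to(-1,0,\dots,0)$.
- If $b>0$ and $p>2$, then $\|\zeta_n(t)-\zeta_n\|\gtrsim\delta_k\epsilon_k/w_k=\epsilon_k^{1-\vartheta b}$.

For the last assertion use $x^{(1)}=\|Jx\|^{2-p'}((Jx)^{(1)})^{p'-1}$. The relative change of $(J\zeta_n)^{(1)}$ is $\asymp\epsilon_k/w_k$, that of the norm is $O(\epsilon_k)$, and $w_k\to0$. By (3.13), each of the three sizes is $\gtrsim n^{-1/\sigma}$.

**Step 4. The mapping $S$.** Choose $\theta_n\in[\frac12,1]$ successively so that the points $z_n=\zeta_n(\theta_n/2)$ are distinct.

For (a), put $S\zeta_n=\zeta_n(\theta_n)$, $Se=e$, $\alpha_n=\frac12$ and $e^*=e$.

For (b), let $g=\lim g_n/\|g_n\|$ and put
$$JS\zeta_n=J\zeta_n+g_n/\|g_n\|,\qquad JSe=Je+g,\qquad1-\alpha_n=\theta_n\|g_n\|/2.$$
Since $g$ is not a negative multiple of $a$, there is $e^*$ with $\langle e^*-e,a\rangle>0$ and $2\langle e^*-e,g\rangle>\phi(e,Se)$.

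In both cases $Jz_n=\alpha_nJ\zeta_n+(1-\alpha_n)JS\zeta_n$. After discarding finitely many indices, $S$ is continuous on $\{\zeta_n\}\cup\{e\}$ and satisfies (2.3) off $Z=\{e^*\}$. For (a) this follows from (3.16), and for (b) from (2.1) and continuity.

**Step 5. The mapping $\widetilde S$.** Consider
$$y(t)=J^{-1}\big(\tfrac12J\zeta_n+\tfrac12Jz_n+ta_{n+1}\big).$$
By strict convexity, $\phi(\zeta_{n+1},y(0))<\frac12\phi(\zeta_{n+1},\zeta_n)+\frac12\phi(\zeta_{n+1},z_n)$. Since $\phi(\zeta_{n+1},y(t))\to\infty$ as $t\to\infty$, equality holds at some $t=\tau_n>0$. Define
$$J\widetilde Sz_n=Jz_n+2\tau_na_{n+1},\qquad\widetilde Se=e.$$
Then $y_n=y(\tau_n)$ satisfies $Jy_n=\frac12J\zeta_n+\frac12J\widetilde Sz_n$, and
$$\phi(v,y_n)\le\tfrac12\phi(v,\zeta_n)+\tfrac12\phi(v,z_n)\iff\langle v-\zeta_{n+1},a_{n+1}\rangle\ge0.\tag{3.17}$$

Both $\|\zeta_{n+1}-\zeta_n\|$ and $\|g_n\|$ are bounded by constant multiples of negative powers of $n$, with exponents independent of $\iota$. By Lemma 2.3(c), the same is true in turn of $\|y_n-\zeta_{n+1}\|$, of $\tau_n$, and of $\|\widetilde Sz_n-\zeta_{n+1}\|$. Fix $\iota$ so small that the last quantity is $o(n^{-\iota})$.

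By (3.15), for large $n$ we then have $\langle v-\widetilde Sz_n,a_{n+1}\rangle>0$ for all $v\in[e,e^*]$. By (2.1), this implies (2.3) for $\widetilde S$ at $z_n$, with $Z=[e,e^*]$.

**Step 6. The orbit.** Fix $n_0$ beyond all discarded indices. Let $C$ be a ball about $0$ containing all the points constructed, and extend $S$ and $\widetilde S$ by Lemma 2.4. Let $T$ be the normal cone operator of the half-space
$$H=\{v:\langle v-\zeta_{n_0},a_{n_0}\rangle\ge0\}.$$
This half-space contains $e^*$ and every $\zeta_n$ with $n\ge n_0$. Hence $\Omega=\{e^*\}$. Renumber the constructed sequences so that $n_0$ becomes $0$.

The resolvent of $T$ is $\Pi_H$, so $\widetilde x_0=u_0=\zeta_0$. Suppose that $\widetilde x_n=u_n=\zeta_n$ and that $C_n$ contains every $\zeta_m$ with $m>n$. By (3.15)–(3.17), so does $C_{n+1}$. Moreover $C_{n+1}$ lies in the half-space (3.17). Lemma 2.1 gives $x_{n+1}=\zeta_{n+1}$, and therefore $\widetilde x_{n+1}=u_{n+1}=\zeta_{n+1}$.

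Thus $x_n\to e$, and the bounds of Step 3 apply to the orbit. In case (b), $e\ne e^*$. ∎

**Corollary 3.1.** *In $\ell_p^d$, with $1<p<\infty$ and $3\le d<\infty$, the hypotheses of Theorem 1.1 imply $\min_{k\le n}\pi_k=O(n^{-\theta})$ for every $\theta<1/\Gamma(d,p)$. They do not imply this for any $\theta>1/\Gamma(d,p)$.*

*Proof.* Apply Theorem 3.1(iii) and Theorem 3.2(a). ∎

**Remark 3.1.** The cases $\sigma=\Gamma$ and $\sigma=\Gamma^*$ are not decided here, and the constants may depend on the instance. The examples use relatively nonexpansive mappings, and the parameter that vanishes in Theorem 3.2(b) is $1-\alpha_n$. We do not claim optimality for nonexpansive mappings, or when $r_n$ alone tends to zero.

## 4. APPLICATIONS

Let $U,\widetilde U:E\to2^{E^*}$ be maximal monotone operators that have zeros, and let $r>0$. The resolvents $J_r=(J+rU)^{-1}J$ and $\widetilde J_r=(J+r\widetilde U)^{-1}J$ are relatively nonexpansive, with fixed point sets $U^{-1}0$ and $\widetilde U^{-1}0$ [10, Section 4]. In $\ell_p^d$, Theorem 3.1 therefore extends [10, Theorem 4.1] to vanishing parameters and supplies a rate.

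**Theorem 4.1.** *Let $C=E=\ell_p^d$, with $1<p<\infty$ and $3\le d<\infty$, and suppose that $\Omega=EP\cap U^{-1}0\cap\widetilde U^{-1}0\cap T^{-1}0\ne\emptyset$. Run (1.1) with $S=J_r$, $\widetilde S=\widetilde J_r$, $\liminf\beta_n(1-\beta_n)>0$ and*
$$\min\{r_n,1-\alpha_n\}\gtrsim(n+1)^{-\theta},\qquad0\le\theta<1/\Gamma^*(d,p).$$
*Then $x_n\to\Pi_\Omega x_0$, and for every $\sigma>\Gamma^*(d,p)$,*
$$\min_{k\le n}\Big[\operatorname{dist}(0,T\widetilde x_k)+\operatorname{dist}(0,UJ_ru_k)+\operatorname{dist}(0,\widetilde U\widetilde J_rz_k)\Big]=O(n^{\theta-1/\sigma}).$$

*Proof.* Convergence follows from Theorem 3.1(ii), applied with an exponent $\sigma>\Gamma^*$ such that $\theta\sigma\le1$. We have $(Jx-JJ_rx)/r\in UJ_rx$, and likewise for $\widetilde U$, so the bracket is $\lesssim\rho_k$. The rate follows from $\sum(\lambda_k\rho_k)^\sigma<\infty$ and $\sum_{k\le n}\lambda_k^\sigma\gtrsim n^{1-\theta\sigma}$. ∎
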